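# Coverability Suffices for RL in Latent MDPs: Optimal Exponents without Dependence on the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent Markov decision process (LMDP) draws one of $M$ MDPs at the start of each episode and hides the draw. Kwon, Mannor, Caramanis and Efroni proved that a tabular LMDP from a class $\Theta$ can be learned without separation assumptions, using about $S^{12M-6}A^{8M-4}H^{14M-5}\log|\Theta|/\epsilon^2$ episodes. We remove the number of states from this guarantee and find the optimal exponent of every parameter except the horizon. If the observed state process has single-step coverability $C$, then $\tilde O(H^{O(M)}(CA)^M\log|\Theta|/\epsilon^{M+1})$ episodes suffice. If each context has coverability $\bar C$ from every starting state, then $\tilde O(H^{O(M)}(\bar CA)^M\log|\Theta|/\epsilon^2)$ episodes suffice. The second case includes tabular LMDPs and mixtures of low-rank or exogenous block MDPs with unknown representations. One algorithm attains both bounds without knowing either coefficient. For fixed $M$, we prove a lower bound that matches both up to logarithms and the power of $H$.

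## 1 Introduction

Many decision problems depend on a variable that is fixed during an episode and never revealed, such as the type of a user or the condition of a patient. Latent Markov decision processes (LMDPs) model this by a mixture of $M$ MDPs, called contexts [2]. The observed process is not Markovian, and a good policy may need the whole history.

Much of the literature assumes that the contexts are separated well enough to be identified from a trajectory [2, 4, 13, 14]. Without such an assumption, $\Omega((SA/M)^M/\epsilon^2)$ episodes are necessary for $S$ states and $A$ actions [2]. Kwon, Mannor, Caramanis and Efroni [1, Theorem 4.5] gave the first general upper bound that is polynomial for fixed $M$. For horizon $H$ and model class $\Theta$, it is

$$\tilde O\big((M^4S^6A^4H^7)^{2M-1}\,M^4H^2\log|\Theta|/\epsilon^2\big).\tag{1}$$

We know of no better published bound for general LMDPs, and [1] leaves the gap in the exponent open.

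Bound (1) also says nothing about large state spaces. In MDPs, the number of states can be replaced by *coverability* [5], which measures how well one distribution can dominate the state distributions of all policies. Coverability concerns one time step at a time, whereas a hidden context shows itself through correlations between steps. Indeed, single-step coverage is insufficient for off-policy evaluation in LMDPs [1, Remark 4.3]. This leads to our question:

> *Does coverability make an LMDP learnable online, and at what rate?*

We show that it does, and we determine the rate.

### 1.1 Technical Challenges

**Challenge 1: Too many checkpoints.** The analysis of [1] compares two mixtures by cancelling their $2M$ components one at a time. This takes $2M-1$ checkpoints, and each costs a coverage factor. The optimal exponent allows only $M$.

**Challenge 2: Coverage from an intermediate state.** The progress measure of [1] counts pairs of states, so it does not extend to large spaces. Moreover, coverability bounds what can be reached from an intermediate state only on average. A rare state may lead to a very large controllable region.

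**Challenge 3: Paying for coverage once.** A change of measure in total variation squares the coverage coefficient in the sample size, so we must work with Hellinger distance. We then have to control the noise that the other contexts add to the signal from one context.

### 1.2 Overview of Our Contribution

The table lists the number of episodes divided by $\log|\Theta|$, for fixed $M$ and up to logarithms.

| Setting | Kwon et al. [1] | Theorem 4.3 |
|---|---|---|
| Tabular | $S^{12M-6}A^{8M-4}H^{14M-5}\epsilon^{-2}$ | $(SA)^MH^{9M+4}\epsilon^{-2}$ |
| Rank-$d$ contexts, unknown features | none independent of $S$ | $(dA)^MH^{9M+4}\epsilon^{-2}$ |
| Coverability $\bar C$ from every state | none independent of $S$ | $(\bar CA)^MH^{9M+4}\epsilon^{-2}$ |
| Coverability $C$ | none independent of $S$ | $(CA)^MH^{13M}\epsilon^{-(M+1)}$ |

By Theorem 4.5, every exponent in the last column is optimal except that of $H$. In particular, under coverability alone, each additional context costs a factor $1/\epsilon$.

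Our exploration policy has the segmented form introduced in [1], with a new rule for choosing the segments. We sample trajectories in proportion to how much two plausible models disagree on them. At each checkpoint, the agent replaces its memory by a fresh sample that passes through its current state. The analysis cancels only the $M$ components of the wrong model and treats the true components as a linear space.

Like (1), our guarantee is statistical. We do not claim computational efficiency.

## 2 Preliminaries

**Definition 2.1 (LMDP).** Fix a countable state space $\mathcal S$ with initial state $s_0$, a set of $A$ actions, a countable set of rewards in $[-1,1]$, and a horizon $H$. A *kernel* $p=(p_t)_{t\in[H]}$ gives the law $p_t(r_t,s_t\mid s_{t-1},a_t)$ of each step. An LMDP $\theta=(w_m,p_m)_{m\in[M]}$ consists of $M$ kernels and mixing weights. Each episode follows $p_m$ for an unobserved $m\sim w$.

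A random, context-dependent initial state, as in [1], is obtained by adding one step.

**Assumption 2.2 (Realizability).** The learner is given a finite class $\Theta$ of LMDPs with $M$ contexts. It contains the true model $\theta^*=(w^*_m,p^*_m)_{m\in[M]}$.

Policies may be randomized and history-dependent. A policy is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the best such policy.

**Definition 2.3 (Coverability).** For $0\le i\le j<H$, let

$$C_m(i,s;j)=\sum_{s'}\sup_\pi\mathbb P^\pi_{p_m^*}(s_j=s'\mid\text{start from }s\text{ at time }i).$$

The *coverability* and the *restart coverability* of $\theta^*$ are

$$C=\max_{0\le j<H}\sum_s\sup_\pi\mathbb P^\pi_{\theta^*}(s_j=s),\qquad \bar C=\sup_{m,i,s,j}C_m(i,s;j).$$

We have $1\le C\le\bar C\le\min\{|\mathcal S|,A^H\}$. The product $CA$ is the state-action coverability of [5], in its cumulative reachability form. Neither coefficient restricts the other models in $\Theta$.

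**Notation.** A step is $e_t=(a_t,r_t,s_t)$, and a segment is $g_{i,j}=(s_i,e_{i+1},\dots,e_j)$. Histories are $h_j=g_{0,j}$, and the trajectory is $\mathcal T=h_H$. We write $p(g)$ for the product of kernel probabilities along $g$, and $\pi(h)$ for the product of action probabilities along $h$. Thus $\mathbb P_\theta^\pi(h)=\pi(h)P_\theta(h)$, where $P_\theta=\sum_mw_mp_m$. Define

$$\mathrm{dist}(\theta,\theta')=\sup_\pi\sum_{\mathcal T}\pi(\mathcal T)|P_\theta(\mathcal T)-P_{\theta'}(\mathcal T)|,\qquad
\mathsf H^2_\pi(\theta,\theta')=1-\sum_{\mathcal T}\pi(\mathcal T)\sqrt{P_\theta(\mathcal T)P_{\theta'}(\mathcal T)}.$$

Throughout, $\epsilon\in(0,1]$, $\eta\in(0,1/2]$, $\alpha=\epsilon/(4H)$ and $\beta=\log(|\Theta|/\eta)$. The letter $c$ denotes an absolute constant. The values of a policy in two models differ by at most $H\cdot\mathrm{dist}$. Hence an optimal policy of any model within distance $2\alpha$ of $\theta^*$ is $\epsilon$-optimal.

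## 3 Online Guarantees via Disagreement

We first reduce learning to a statement about a single episode. A *ball* is a set $\{\theta\in\Theta:\mathrm{dist}(\theta,\theta')\le\alpha\}$ with $\theta'\in\Theta$.

**Definition 3.1 (Informative exploration).** A distribution $\mu$ on $\Theta$ is *spread* if every ball has mass less than $0.9$. A rule that assigns a policy $\psi_\mu$ to each spread $\mu$ is *$\gamma$-informative* if $\mathbb E_{\theta\sim\mu}\mathsf H^2_{\psi_\mu}(\theta,\theta^*)\ge\gamma$ for every such $\mu$.

Algorithm 1 uses the square-root likelihood update of tempered aggregation [8]. Its weights may concentrate around a wrong model, so it does not stop when they first concentrate. It records a vote and penalizes the winners, in the manner of weighted majority [11].

> **Algorithm 1.** Give every model weight 1. Repeat until $\lceil5\beta\rceil$ voting rounds have occurred:
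>
> 1. Let $\mu$ be the normalized weights.
> 2. *Exploration.* If $\mu$ is spread, run $\psi_\mu$ for one episode and observe $\mathcal T$. Multiply the weight of each $\theta$ by $\sqrt{P_\theta(\mathcal T)}$.
> 3. *Voting.* Otherwise, choose a ball of mass at least $0.9$. Give each model in it one vote and halve its weight.
>
> Return a model $\hat\theta$ with the most votes, and its optimal policy.

**Lemma 3.2 (Sample bound from informative exploration).** Suppose the rule is $\gamma$-informative. With probability at least $1-\eta$, Algorithm 1 stops after at most $2\beta/\gamma$ episodes and $\mathrm{dist}(\hat\theta,\theta^*)\le2\alpha$.

The algorithm does not need to know $\gamma$.

## 4 Exploration in LMDPs via Resampled Memories

### 4.1 The Exploration Policy

Let $\mu$ be spread. Let $\Lambda$ be the law of a pair $\omega=(\theta_1,\theta_2)\sim\mu\otimes\mu$ conditioned on $\mathrm{dist}(\theta_1,\theta_2)>\alpha$. This event has probability more than $0.1$, so both marginals of $\Lambda$ are at most $10\mu$. For each such pair, choose a policy $\pi_\omega$ with

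$$Z_\omega:=\sum_{\mathcal T}\pi_\omega(\mathcal T)|P_{\theta_1}(\mathcal T)-P_{\theta_2}(\mathcal T)|>\alpha.$$

The *disagreement law* is the probability distribution

$$R(\omega,\mathcal T)=\Lambda(\omega)\,\pi_\omega(\mathcal T)\,|P_{\theta_1}(\mathcal T)-P_{\theta_2}(\mathcal T)|/Z_\omega.\tag{2}$$

A *memory* at time $i$ is a pair $\sigma_i=(\omega,h_i)$. It specifies a way to continue: act as $\pi_\omega$ would after $h_i$. We write $\sigma_i(g)$ for the resulting product of action probabilities along a segment $g$.

To *resample at time $i$* in state $s$, the agent draws a memory from $R(\sigma_i\in\cdot\mid s_i=s)$ and follows it. Both $\omega$ and $h_i$ are redrawn. If $R(s_i=s)=0$, the agent acts uniformly instead.

**Definition 4.1 (Spliced policy).** A *pattern* $\mathsf P$ consists of times $0=t_0<t_1<\dots<t_k\le H$ and bits $z_1,\dots,z_k$, where $0\le k\le M$. We call $t_1,\dots,t_k$ its checkpoints. The policy $\psi_{\mathsf P}$ resamples at times $t_0,\dots,t_k$. It follows its current memory, except that $a_{t_l}$ is uniform whenever $z_l=1$. The policy $\psi_\mu$ runs $\psi_{\mathsf P}$ for a uniformly random pattern.

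There are at most $(3H)^M$ patterns. We call Algorithm 1 with this rule `LMDP-Splice`.

**Lemma 4.2 (Spliced policies are informative).** The rule of Definition 4.1 is $\gamma$-informative with

$$\frac1\gamma\le\Big(cM^6H^9A\log\frac{MH}\alpha\Big)^M\,\frac{H^2\,C\min\{\bar C,\;M^2H^3C/\alpha\}^{M-1}}{\alpha^2}.$$

### 4.2 Sample Complexity

**Theorem 4.3 (Sample complexity of `LMDP-Splice`).** Under Assumption 2.2, with probability at least $1-\eta$, `LMDP-Splice` returns an $\epsilon$-optimal policy after at most

$$\Big(cM^6H^9A\log\frac{2MH}\epsilon\Big)^M\cdot H^4\cdot C\min\Big\{\bar C,\frac{M^2H^4C}{\epsilon}\Big\}^{M-1}\cdot\frac{\log(|\Theta|/\eta)}{\epsilon^2}$$

episodes. On the same event, the returned model satisfies $\mathrm{dist}(\hat\theta,\theta^*)\le\epsilon/(2H)$.

This is Lemma 3.2 combined with Lemma 4.2 and $\alpha=\epsilon/(4H)$.

**Corollary 4.4 (Structured contexts).** Suppose every true context is of one of the following types.

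1. *Tabular:* it has at most $d$ states.
2. *Low rank:* at each step, its next-state laws span a space of dimension at most $d$.
3. *Exogenous block:* each state is emitted from a pair $(z,x)$ that can be decoded from it, where $z$ takes $d$ values and $x$ evolves as an uncontrolled Markov chain.

Then, for fixed $M$, $\tilde O((dA)^MH^{9M+4}\log(|\Theta|/\eta)/\epsilon^2)$ episodes suffice. Features and decoders may be unknown and may differ between contexts.

For every $M\ge2$, the tabular case improves the exponents of all three of $S$, $A$ and $H$ in (1).

### 4.3 A Matching Lower Bound

**Theorem 4.5 (Lower bound).** Let $M,n\ge1$ and $A\ge2$. Let $\bar C\ge C\ge64M$ and $\epsilon\le1/(16M)$. Put $K=\min\{\bar C,C/\epsilon\}$, and let $H\ge8M\log_2K$. There is a class $\Theta$ with $\log|\Theta|\le nM\log(KHA)$, all of whose members have coverability at most $C$ and restart coverability at most $\bar C$, with the following property. If an algorithm returns an $\epsilon$-optimal policy within $N$ episodes with probability at least $3/4$ on every member, then

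$$N\ge\frac1{128M}\Big(\frac{HA}{512M^2}\Big)^M\,\frac{CK^{M-1}\,n}{\epsilon^2}.$$

For fixed $M$ and in this range of parameters, the minimax sample complexity is therefore

$$H^{\Theta(M)}\cdot A^M\,C\min\{\bar C,C/\epsilon\}^{M-1}\,\frac{\log|\Theta|}{\epsilon^2}$$

up to logarithms. When $H=\Theta(M\log K)$, the two theorems differ only by polylogarithmic factors. Some lower bound on $H$ is needed, because restart coverability never exceeds $A^H$.

## 5 Proof Sketch

We outline the proof of Lemma 4.2. The appendices contain complete proofs of all results.

Draw a *target* $(\omega,\mathcal T)$ from $R$, and measure every model by its likelihood ratio against $R$ along this trajectory. At a suitable stopping time, one model $\theta$ of the pair $\omega$ differs from $\theta^*$ by at least $\alpha/4$ (Lemma C.1).

For each segment of the target, draw a *copy* from $R$ with the same endpoints and a comparable true likelihood ratio. Given this information, the segment and its copy have the same law. The true contexts have only $M$ coordinates, so for most targets the copy controls every linear functional of them at once (Lemma C.2).

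We next replace the target by a concatenation of copies. Each checkpoint cancels one component of $\theta$ and keeps the others nonnegative, while the coefficients of $\theta^*$ may take either sign. A copy might fail to cover the remaining components of $\theta$. In that case, positivity and control of the true contexts force those components to have little mass. Thus $M$ checkpoints suffice (Lemma C.3).

Finally, we pass from copies with prescribed endpoints to real runs of $\psi_\mu$ (Lemma C.4). Up to factors polynomial in $M$, $H$ and $\log(1/\alpha)$, the first endpoint costs $C$ and each later one costs $\min\{\bar C,C/\alpha\}$.

## 6 Additional Related Work

**Latent MDPs.** Moment matching was used for contexts with shared transitions in [3]. Segmented policies, and the cancellation of a component by subtracting a minimum ratio, come from [1, Lemma A.1]. Lemma C.3 builds on that cancellation. Its new ingredients are the one-sided induction and the argument for uncovered components. Chen et al. [4] obtain polynomial dependence on $M$ under separation. General methods for partial observability, such as optimistic MLE [15], rely on conditions that general LMDPs need not satisfy. Our lower bound uses the lock of [2], to which we add a rare entrance, a choice of timing, and independent replicas.

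**Coverability.** Xie et al. [5] introduced coverability and bounded it for exogenous block MDPs. Amortila et al. [6] developed exploration objectives based on it. The latent dynamics studied in [7] are decodable from the current observation, so the observed process there is Markovian.

**Tools.** Comparing a sampled model with an independently sampled policy is the decoupling idea behind [9, 10]. Estimation in the distance $\mathrm{dist}$ is the all-policy model estimation task of [8]. The use of a well-conditioned basis to control all linear functionals of a random vector is familiar from $\ell_p$ sampling [12].

## 7 Conclusion and Future Work

Single-step coverability suffices for online learning of LMDPs. The optimal exponent of coverability and of the number of actions is $M$. The optimal exponent of $1/\epsilon$ is $M+1$ in general and $2$ under restart coverability.

**Dependence on the horizon.** Our lower bound has $H^M$, while our upper bounds have $H^{9M+4}$ and $H^{13M}$. We have not closed this gap.

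**Computation.** Sampling from $R$ is expensive for a general class. It would be useful to know which optimization oracles can replace it.

## Appendix A: Additional Preliminaries

We use two classical facts.

**Ville's inequality.** A nonnegative supermartingale with initial mean at most $a$ ever exceeds $x$ with probability at most $a/x$.

**Auerbach's lemma.** For a seminorm on a real space of dimension $d$, there are at most $d$ vectors $v^l$ of seminorm 1 with the following property. Every $v$ can be written as $v^0+\sum_lc_lv^l$, with $\|v^0\|=0$ and $|c_l|\le\|v\|$. This is the usual statement for norms, applied to the quotient by the null space.

**Lemma A.1 (Sequential importance sampling).** Let $\xi=(\xi_1,\dots,\xi_n)$ be discrete and adapted to a filtration $(\mathcal G_l)$. Let $W_l$ be the conditional probability, given $\mathcal G_{l-1}$, of the realized value of $\xi_l$. Then $\mathbb E[\phi(\xi)/\prod_lW_l]\le\sum_x\phi(x)$ for every $\phi\ge0$.

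*Proof.* We have $\mathbb E[\phi(\xi)/W_n\mid\mathcal G_{n-1}]\le\sum_{x_n}\phi(\xi_1,\dots,\xi_{n-1},x_n)$. Induct on $n$. ∎

**Lemma A.2 (Restart coverability on average).** For every policy $\pi$, context $m$ and $i\le j<H$,

$$w_m^*\sum_s\mathbb P^\pi_{p_m^*}(s_i=s)\,C_m(i,s;j)\le C.$$

*Proof.* Fix $s'$. Follow $\pi$ for $i$ steps, and then maximize the probability of $s_j=s'$ under $p_m^*$. In $\theta^*$, this policy reaches $s'$ with probability at least

$$w_m^*\sum_s\mathbb P^\pi_{p_m^*}(s_i=s)\sup_{\pi'}\mathbb P^{\pi'}_{p_m^*}(s_j=s'\mid\text{start from }s\text{ at time }i).$$

Sum over $s'$. ∎

## Appendix B: Proofs for Section 3

*Proof of Lemma 3.2.* At any point of the run, let $n$ count the episodes, $v$ the voting rounds, and $v^*$ the votes for $\theta^*$. Let $\Phi$ be the total weight divided by the product of $\sqrt{P_{\theta^*}(\mathcal T)}$ over the observed trajectories. The term of $\theta^*$ gives $\Phi\ge2^{-v^*}$.

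A voting round multiplies $\Phi$ by at most $0.55$. An episode multiplies it by a factor with conditional mean

$$\mathbb E_{\theta\sim\mu}\sum_{\mathcal T}\psi_\mu(\mathcal T)\sqrt{P_\theta(\mathcal T)P_{\theta^*}(\mathcal T)}\le1-\gamma\le e^{-\gamma}.$$

So $\Phi\cdot0.55^{-v}e^{\gamma n}$ is a nonnegative supermartingale that starts at $|\Theta|$. By Ville's inequality, with probability at least $1-\eta$,

$$0.59\,v+\gamma n\le\beta+0.7\,v^*$$

throughout the run. Since $v^*\le v\le5\beta+1$ and $\beta\ge\log2$, we get $\gamma n\le\beta+0.11v\le2\beta$. In particular, the algorithm stops.

At termination $v^*>v/2$, since otherwise $0.24v\le\beta$, which contradicts $v\ge5\beta$. Both $\hat\theta$ and $\theta^*$ therefore received votes in more than half of the voting rounds. Some ball contains both, so $\mathrm{dist}(\hat\theta,\theta^*)\le2\alpha$. ∎

## Appendix C: Proofs for Sections 4.1 and 4.2

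Fix a spread $\mu$ and draw the target $(\omega,\mathcal T)\sim R$, with $\omega=(\theta_1,\theta_2)$. The symbols $s_i$, $\sigma_i$ and $g_{i,j}$ refer to the target. The law $R(\cdot\mid s_i)$ conditions only on the state at time $i$, not on $\omega$. We use the convention $0/0=0$ and the constants

$$\Gamma=32MH,\qquad\kappa=8MH^2,\qquad L=\log_2(4\Gamma^2/\alpha)+3,$$

$$G=16M^2H^2L,\qquad K_\alpha=\min\{\bar C,\,H\Gamma^2C/\alpha\}.$$

### C.1 Likelihood Ratios along the Target

For a kernel $p$ and $i\le j$, define

$$u_{i,j}[p]=\frac{\sigma_i(g_{i,j})\,p(g_{i,j})}{R(g_{i,j}\mid\sigma_i)}.$$

Then $u_{i,i}=1$ and $u_{i,j}u_{j,t}=u_{i,t}$. If $p$ is a kernel of $\theta_1$, $\theta_2$ or $\theta^*$, then $\mathbb E[u_{j,j+1}[p]\mid\sigma_j]\le1$. So $j\mapsto u_{i,j}[p]$ is a nonnegative supermartingale.

For a model $\theta=(w_m,p_m)_m$, put

$$y_j(\theta)=\sum_mw_mu_{0,j}[p_m]=\frac{\pi_\omega(h_j)P_\theta(h_j)}{R(h_j\mid\omega)},\qquad y_j=y_j(\theta^*).$$

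Let $T$ be the first $j$ with $y_j<\alpha/4$, or $T=H$ if there is none. Thus $T\ge1$, and $y_j\ge\alpha/4$ for all $j<T$.

For a given $\theta\in\{\theta_1,\theta_2\}$, we view $u_{i,j}$ as a vector in $\mathbb R^{2M}$. Its *candidate coordinates* are the kernels of $\theta$, and its *true coordinates* are the kernels of $\theta^*$. Similarly, $\mathbf p(g)$ is the vector of the values $p(g)$. Products of vectors are coordinatewise. With $v_\theta=(w,-w^*)$, we have $\langle v_\theta,u_{0,j}\rangle=y_j(\theta)-y_j$.

**Lemma C.1.** For every target, some $\theta\in\{\theta_1,\theta_2\}$ satisfies $|\langle v_\theta,u_{0,T}\rangle|\ge\alpha/4$.

*Proof.* Summing (2) over the continuations of $h_T$ gives

$$R(h_T\mid\omega)\le\pi_\omega(h_T)\big(P_{\theta_1}(h_T)+P_{\theta_2}(h_T)\big)/\alpha.$$

Hence $y_T(\theta_1)+y_T(\theta_2)\ge\alpha$, which settles the case $y_T<\alpha/4$. Otherwise $T=H$, and $|y_H(\theta_1)-y_H(\theta_2)|=Z_\omega>\alpha$. The triangle inequality finishes the proof. ∎

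### C.2 Copies and Good Targets

Define the *size* of a segment by

$$n_{0,j}=y_j,\qquad n_{i,j}=\sum_mu_{i,j}[p_m^*]\quad(i\ge1).$$

Its *level* is $\lceil\log_2n_{i,j}\rceil$ if $n_{i,j}\in[\alpha/(4\Gamma),\Gamma]$, and the symbol $\bot$ otherwise. There are at most $L$ levels. Its *tag* $\zeta_{i,j}$ consists of $s_j$ and the level. The size and the tag are functions of $(\sigma_i,g_{i,j})$. Put

$$\rho_{i,j}=\frac{R(\zeta_{i,j}\mid\sigma_i)}{R(\zeta_{i,j}\mid s_i)},\qquad f_j=1+\sum_mu_{j,j+1}[p_m^*]\quad(j<H).$$

Given the target, draw independently for each $i\le j$ a *copy* $(\sigma',g')$ from the law of $(\sigma_i,g_{i,j})$ under $R(\cdot\mid s_i,\zeta_{i,j})$. Set

$$X_{i,j}[p]=\frac{\sigma'(g')\,p(g')}{R(g'\mid\sigma')}.$$

The vector $X_{i,j}$ has the same coordinates as $u_{i,j}$, whichever pair of models appears in $\sigma'$. Write $\mathbb E'$ for expectation over the copies, given the target. We have $X_{i,i}=\mathbf 1$ and $\mathbb E'X_{i,j}[p]\le1/R(\zeta_{i,j}\mid s_i)<\infty$.

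Finally, define a seminorm on $\mathbb R^{2M}$ by

$$\|v\|_i=\sum_\sigma R(\sigma\mid s_i)\sum_g\sigma(g)\,|\langle v,\mathbf p(g)\rangle|.$$

Here $\sigma$ ranges over memories at time $i$, and $g$ over segments from $s_i$ at time $i$ to time $H$. Since $\sum_g\sigma(g)\mathbf p(g)=\mathbf 1$,

$$|\langle v,\mathbf 1\rangle|\le\|v\|_i\le\langle|v|,\mathbf 1\rangle.\tag{3}$$

**Lemma C.2 (Good targets).** With probability at least $1/2$, the target has all of the following properties. In (b) and (c), $v$ is any vector supported on the true coordinates.

- **(a)** For all $i\le j\le H$, the sum of $u_{i,j}[p]$ over the $3M$ kernels of $\theta_1,\theta_2,\theta^*$ is at most $\Gamma$.
- **(b)** For all $i\le j\le H$, $|\langle v,u_{i,j}\rangle|\le\Gamma\|v\|_i$.
- **(c)** There are numbers $\kappa_{i,j}\ge0$ for $i\le j<H$, with $\kappa_{i,i}=1$ and total at most $\kappa$, such that $|\langle v,u_{i,j}\rangle|\le\kappa_{i,j}\,\mathbb E'|\langle v,X_{i,j}\rangle|$.
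- **(d)** For all $i\le j<T$, the level of the segment is not $\bot$. Moreover, $\rho_{i,j}n_{i,j}f_j$ is at most $GC$ if $i=0$, and at most $GK_\alpha$ if $i\ge1$.

*Proof.* **(a)** Apply Ville's inequality for each $i<H$. The total failure probability is at most $3MH/\Gamma$. The case $i=H$ is trivial, here and in (b).

**(b)** Condition on $s_i$. On the true coordinates, the seminorm $\|\cdot\|_i$ is now fixed. Take Auerbach vectors $v^l$ for it and define

$$\nu(\sigma,g)=R(\sigma\mid s_i)\,\sigma(g)\sum_l|\langle v^l,\mathbf p(g)\rangle|.$$

This is a measure of mass at most $M$ on memories and full continuations. Use the same letter for its marginals on shorter continuations. The triangle inequality gives

$$\sum_l|\langle v^l,u_{i,j}\rangle|\le\frac{\nu(\sigma_i,g_{i,j})}{R(\sigma_i,g_{i,j}\mid s_i)}.$$

The same calculation shows that vectors of seminorm zero are orthogonal to $u_{i,j}$. The right side is a nonnegative supermartingale in $j$ with mean at most $M$. If it stays at most $\Gamma$, then (b) holds for this $i$. So (b) fails with probability at most $MH/\Gamma$. Together, (a) and (b) fail with probability at most $1/8$.

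**(c)** Condition on $(s_i,\zeta_{i,j})$. The true coordinates of $u_{i,j}$ and $X_{i,j}$ then have the same discrete law. Take Auerbach vectors $v^l$ for the seminorm $v\mapsto\mathbb E'|\langle v,X_{i,j}\rangle|$ on these coordinates, and set $\kappa_{i,j}=\sum_l|\langle v^l,u_{i,j}\rangle|$. Vectors of seminorm zero are orthogonal to every possible value of $u_{i,j}$, so the stated inequality holds. Also $\kappa_{i,i}=1$ and $\mathbb E\kappa_{i,j}\le M$. There are at most $H^2$ pairs $(i,j)$, so Markov's inequality bounds the failure probability by $1/8$.

**(d)** Write $C_m=C_m(i,s_i;j)$, and let $s(\zeta)$ be the state in the tag $\zeta$. Grouping segments by tag gives

$$\mathbb E\big[\rho_{i,j}u_{i,j}[p_m^*]\mid s_i\big]\le\sum_\zeta\sum_\sigma\frac{R(\sigma\mid s_i)R(\zeta\mid\sigma)}{R(\zeta\mid s_i)}\,\mathbb P^\sigma_{p_m^*}\big(s_j=s(\zeta)\mid s_i\big)\le LC_m.$$

The last step holds because the fractions sum to one over $\sigma$, and each state occurs in at most $L$ tags. Also $\mathbb E[f_j\mid\sigma_j]\le2M$. Lemma A.2, applied to each $\pi_\omega$, gives $\mathbb E[w_m^*u_{0,i}[p_m^*]C_m]\le C$.

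By Markov's inequality, each of the following two statements holds simultaneously for all $i\le j<H$, except with probability $1/8$:

$$\rho_{i,j}f_j\sum_m\frac{u_{i,j}[p_m^*]}{C_m}\le G,\qquad\qquad\max_m\,w_m^*u_{0,i}[p_m^*]\,C_m\le8MH^2C.\tag{4}$$

The total failure probability is now at most $1/2$. It remains to deduce (d) from (a) and (4).

Let $j<T$. By (a), $n_{i,j}\le\Gamma$. We also have $n_{i,j}\ge y_j/y_i\ge\alpha/(4\Gamma)$, so the level is not $\bot$.

If $i=0$, Lemma A.2 gives $w_m^*C_m\le C$, and the first inequality of (4) gives $\rho_{0,j}n_{0,j}f_j\le GC$.

If $i\ge1$, the first inequality of (4) gives $\rho_{i,j}n_{i,j}f_j\le G\bar C$. Combining the two inequalities of (4) gives $\rho_{i,j}f_jy_j\le8MH^2GC$. Since $y_j\ge\alpha/4$ and $n_{i,j}\le\Gamma$, this yields $\rho_{i,j}n_{i,j}f_j\le GH\Gamma^2C/\alpha$. ∎

### C.3 Elimination with $M$ Checkpoints

Fix a good target and $\theta\in\{\theta_1,\theta_2\}$. We now let patterns start at any time $t_0=i$. For a pattern with checkpoints $t_1,\dots,t_k$, put $j_l=t_l-z_l$ and

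$$U_{\mathsf P}=\prod_{l=1}^kX_{t_{l-1},j_l}\,u_{j_l,t_l}.$$

Each factor is a copy followed by at most one step of the target. Call the pattern *admissible* if every $j_l<T$.

For $i\le T$, let $N_k(i,v)$ be the maximum of $\mathbb E'\|vU_{\mathsf P}\|_{t(\mathsf P)}$ over admissible patterns that start at $i$ and have at most $k$ checkpoints. Here $t(\mathsf P)$ is the last time of the pattern, and the empty pattern contributes $\|v\|_i$. The function $N_k(i,\cdot)$ is a seminorm.

Suppose $k\ge1$, $i\le j<T$, $t\in\{j,j+1\}$ and $t>i$. Adding a first checkpoint, and using independence of the copies and Jensen's inequality, gives

$$N_{k-1}\big(t,\;v\,\mathbb E'[X_{i,j}]\,u_{j,t}\big)\le N_k(i,v).\tag{5}$$

For $k\ge1$ and $i<j<T$, inequality (3) gives

$$\mathbb E'|\langle v,X_{i,j}\rangle|\le N_k(i,v).\tag{6}$$

**Lemma C.3 (One-sided elimination).** Let $B_k=\Gamma(34\Gamma\kappa)^k$. Suppose the candidate coordinates of $v$ are nonnegative, and at most $k$ of them are nonzero. The true coordinates may be arbitrary. Then, for all $i\le j\le T$,

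$$|\langle v,u_{i,j}\rangle|\le B_k\,N_k(i,v).$$

*Proof.* We induct on $k$. Write $v=v^++v^*$ for the candidate and true parts, and let $J$ be the support of $v^+$. If $J$ is empty, apply Lemma C.2(b). If $j=i$, apply (3). Assume neither holds, and put $\delta=N_k(i,v)$ and $E=\kappa B_{k-1}\delta$.

*Step 1: a decomposition.* Let $q_t=\mathbb E'X_{i,t}$ and $\lambda_i=1$. For $t=i+1,i+2,\dots$, set $x_t=\lambda_{t-1}q_{t-1}u_{t-1,t}$ and proceed as follows.

- Stop if $t=j$. Also stop if $t<j$ and $x_t\ge2\kappa_{i,t}q_t$ on every coordinate in $J$.
- Otherwise, let $\lambda_t$ be the largest number with $\lambda_tq_t\le x_t$ on $J$, and set $\Delta_t=x_t-\lambda_tq_t$.

In the second case $0\le\lambda_t<2\kappa_{i,t}$. The vector $\Delta_t$ is nonnegative on $J$ and vanishes on at least one coordinate in $J$.

Let $b$ be the time at which we stop. Then $\sum_{t=i}^{b-1}\lambda_t\le2\kappa$. For $b\le j'\le j$, telescoping gives

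$$u_{i,j'}=x_bu_{b,j'}+\sum_{i<t<b}\Delta_tu_{t,j'}.\tag{7}$$

By (5), $N_{k-1}(t,v\Delta_t)\le(\lambda_{t-1}+\lambda_t)\delta$. The induction hypothesis applies to $v\Delta_t$, so

$$\sum_{i<t<b}|\langle v,\Delta_tu_{t,j'}\rangle|\le4E.\tag{8}$$

Again by (5), $\|vx_b\|_b\le\lambda_{b-1}\delta\le2E$. Taking $j'=b$ and using (3), we get $|\langle v,u_{i,b}\rangle|\le6E$. This proves the claim if $b=j$.

*Step 2: an early stop forces small mass.* Suppose $b<j$, and let $Y=\langle v^+,u_{i,b}\rangle$. By (7), $x_b\le u_{i,b}$ on $J$. The stopping rule then gives

$$2\kappa_{i,b}\langle v^+,q_b\rangle\le\langle v^+,x_b\rangle\le Y.$$

We use Lemma C.2(c), then (6) and the fact that $\langle v^+,X_{i,b}\rangle\ge0$:

$$\begin{aligned}Y&\le6E+|\langle v^*,u_{i,b}\rangle|\le6E+\kappa_{i,b}\,\mathbb E'|\langle v^*,X_{i,b}\rangle|\\&\le6E+\kappa_{i,b}\big(\delta+\langle v^+,q_b\rangle\big)\le7E+Y/2.\end{aligned}$$

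Hence $\langle v^+,x_b\rangle\le Y\le14E$.

*Step 3: the remaining term.* Lemma C.2(a) gives $|\langle v^+,x_bu_{b,j}\rangle|\le14\Gamma E$. Lemma C.2(b) and (3) give

$$|\langle v^*,x_bu_{b,j}\rangle|\le\Gamma\|v^*x_b\|_b\le\Gamma\big(\|vx_b\|_b+\langle v^+,x_b\rangle\big)\le16\Gamma E.$$

Together with (7) and (8), these give $|\langle v,u_{i,j}\rangle|\le34\Gamma E=B_k\delta$. ∎

### C.4 From Copies to Episodes

Define

$$\chi(\theta,\psi)=\sum_{\mathcal T}\psi(\mathcal T)\frac{(P_\theta(\mathcal T)-P_{\theta^*}(\mathcal T))^2}{P_\theta(\mathcal T)+P_{\theta^*}(\mathcal T)}.$$

This quantity is linear in $\psi(\cdot)$. Since $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$, it is at most $4\mathsf H^2_\psi(\theta,\theta^*)$.

**Lemma C.4 (Change of measure).** Fix $\omega$, a model $\theta\in\{\theta_1,\theta_2\}$, and a pattern $\mathsf P$ that starts at $0$ and has $k$ checkpoints. Then

$$\chi(\theta,\psi_{\mathsf P})\ge\mathbb E\big[I(\theta,\mathsf P)\mid\omega\big],\quad\text{where}\quad I(\theta,\mathsf P)=\frac1{A^k\prod_l\rho_{t_{l-1},j_l}}\;\mathbb E'\,\frac{\|v_\theta U_{\mathsf P}\|_{t_k}^2}{\langle|v_\theta|,U_{\mathsf P}\rangle}.$$

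*Proof.* Describe a run of $\psi_{\mathsf P}$ up to time $t_k$ by a record $\xi$. For each $l$, the record lists the memory $\sigma'_l$ drawn at time $t_{l-1}$, the segment $g'_l$ up to time $j_l$, and the step $e_{t_l}$ if $z_l=1$. We keep only records whose states at the resampling times have positive probability under $R$. Under a kernel $p$, the record has probability

$$F_\xi[p]=\prod_{l=1}^kR(\sigma'_l\mid s_{t_{l-1}})\,\sigma'_l(g'_l)\,p(g'_l)\,\Big(\frac{p(s_{j_l},e_{t_l})}A\Big)^{z_l}.$$

Split $\chi$ over the records, the last memory and the last segment. Cauchy–Schwarz over the last two gives

$$\chi(\theta,\psi_{\mathsf P})\ge\sum_\xi\phi(\xi),\qquad\phi(\xi)=\frac{\|v_\theta F_\xi\|^2_{t_k}}{\langle|v_\theta|,F_\xi\rangle},$$

where the seminorm is taken at the final state of $\xi$.

Now form a random record from the copies of the segments $(t_{l-1},j_l)$ and the target's steps $e_{t_l}$. The pieces fit together because tags include endpoints. For each $l$ in order, first reveal the copy together with the target up to time $j_l$. Then reveal $e_{t_l}$ if $z_l=1$.

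Revealed copies depend only on the revealed part of the target, so they do not change the law of its future. With $i=t_{l-1}$ and $j=j_l$, the conditional probability of the realized copy is therefore

$$R(\zeta_{i,j}\mid\sigma_i)\,R(\sigma'_l,g'_l\mid s_i,\zeta_{i,j})=\rho_{i,j}\,R(\sigma'_l\mid s_i)\,R(g'_l\mid\sigma'_l).$$

The conditional probability of the realized step is $R(e_{t_l}\mid\sigma_j)$. Let $W$ be the product of all these probabilities. Then

$$\frac{F_\xi}W=\frac{U_{\mathsf P}}{\prod_l\rho_{t_{l-1},j_l}\,\big(A\,\pi_\omega(a_{t_l}\mid h_{t_l-1})\big)^{z_l}}.$$

The denominator is a scalar, and it is at most $A^k\prod_l\rho_{t_{l-1},j_l}$. Since $\phi$ is homogeneous of degree one in $F_\xi$, we get $\mathbb E'[\phi(\xi)/W]\ge I(\theta,\mathsf P)$. Apply Lemma A.1 conditionally on $\omega$. ∎

### C.5 Proof of Lemma 4.2

Fix a good target. By Lemmas C.1 and C.3, there are $\theta\in\{\theta_1,\theta_2\}$ and an admissible pattern $\mathsf P$, starting at $0$ with $k\le M$ checkpoints, such that

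$$\delta:=\mathbb E'\|v_\theta U_{\mathsf P}\|_{t_k}\ge\delta_0:=\frac{\alpha}{4B_M}.$$

Put $Q=\prod_ln_{t_{l-1},j_l}f_{j_l}$. Each copy in the pattern has the same level as its target segment, and this level is not $\bot$. So the size of the copy is at most twice that of the segment. Bounding each true coordinate of the later copies by the size, and of the steps by $f_{j_l}$, gives

$$\sum_mw_m^*U_{\mathsf P}[p_m^*]\le2^kQ.$$

The same estimate for the target's own segments gives $Q\ge y_{j_k}\ge\alpha/4\ge\delta_0$. If $k=0$, then $Q=1\ge\delta_0$.

We have $\langle|v_\theta|,U_{\mathsf P}\rangle=2\sum_mw_m^*U_{\mathsf P}[p_m^*]+\langle v_\theta,U_{\mathsf P}\rangle$. By (3), its mean under $\mathbb E'$ is at most $2^{k+1}Q+\delta$. Cauchy–Schwarz, followed by monotonicity in $\delta$, gives

$$\mathbb E'\,\frac{\|v_\theta U_{\mathsf P}\|_{t_k}^2}{\langle|v_\theta|,U_{\mathsf P}\rangle}\ge\frac{\delta^2}{2^{k+1}Q+\delta}\ge\frac{\delta_0^2}{2^{k+2}Q}.$$

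Lemma C.2(d) gives $Q\prod_l\rho_{t_{l-1},j_l}\le G^MCK_\alpha^{M-1}$. So every good target satisfies

$$\sum_{a=1}^2\sum_{\mathsf P}I(\theta_a,\mathsf P)\ge\frac{\delta_0^2}{4(2AG)^MCK_\alpha^{M-1}},$$

where the sum is over all patterns of Definition 4.1.

Take expectations. The target is good with probability at least $1/2$. By Lemma C.4, the bound $10\mu$ on the marginals of $\Lambda$, and the count of patterns, the left side has mean at most $80(3H)^M\,\mathbb E_{\theta\sim\mu}\mathsf H^2_{\psi_\mu}(\theta,\theta^*)$. The rule is therefore $\gamma$-informative with

$$\frac1\gamma=\frac{2^{14}(6HAG)^MB_M^2\,CK_\alpha^{M-1}}{\alpha^2}.$$

Substituting $HAG=16M^2H^3AL$, $B_M^2\le H^2(cM^4H^6)^M$ and $L=O(\log(MH/\alpha))$ proves the lemma. ∎

### C.6 Proof of Corollary 4.4

It suffices to show that $\bar C\le d$. This is immediate for tabular contexts.

For a low-rank context, take Auerbach vectors $v^l$ for the $\ell_1$ norm on the span of the next-state laws at step $j$. Each of these laws is dominated pointwise by $\sum_l|v^l|$, which has mass at most $d$. For $j>i$, the law of $s_j$ is a mixture of them.

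For an exogenous block context with emission law $o$, the probability of reaching $s'$ from $s$ is at most

$$\mathbb P\big(x_j=x(s')\mid x_i=x(s)\big)\;o\big(s'\mid z(s'),x(s')\big).$$

The sum over $s'$ is at most $d$. ∎

## Appendix D: Proof of Theorem 4.5

**Parameters.** Let $k$ be the largest power of two with $k\le K/(64M)$. It exists because $K\ge C\ge64M$. Set

$$q=\min\Big\{1,\frac{16MC}K\Big\},\qquad\Delta=\frac{4M\epsilon}q,\qquad W=\Big\lfloor\frac{H-1}M\Big\rfloor-\log_2k,\qquad D=kW(A-1).$$

The hypotheses give

$$q\ge C/K,\qquad qk\le C/4,\qquad\Delta\le1/4,\qquad W\ge\frac H{2M}\ge24,\qquad D\ge\frac{KHA}{512M^2}.$$

**Dynamics.** The states are $s_0$, an absorbing sink, and pairs $(x,\ell)$ with $x\in[n]$ and $\ell\in\{0,\dots,k-1\}\cup\{\mathrm{pass}\}$. The actions are $0,\dots,A-1$. The first step leads to the sink with probability $1-q$, and otherwise to $(x,0)$ for a uniform index $x$. The index never changes afterwards.

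There follow $M$ stages, each with two parts.

1. For $\log_2k$ steps, action $a$ updates $\ell$ to $2\ell+\mathbf 1\{a\ne0\}$ modulo $k$. The agent can thus select any cell $\ell$.
2. During the next $W$ steps, action $0$ waits, and any other action *submits a key*. The key consists of the cell, the position in this window and the action, so there are $D$ keys. An agent that submits nothing goes to the sink.

In the first $M-1$ stages, a submission leads either to the sink or to $(x,\mathrm{pass})$. The latter state persists to the end of the stage and acts as $(x,0)$ when the next stage begins. In stage $M$, a submission yields a Bernoulli reward and leads to the sink. All other rewards are zero, and all unspecified transitions lead to the sink.

**Contexts.** A model is specified by a secret $b^x\in[D]^M$ for each index $x$. Hence $\log|\Theta|=nM\log D\le nM\log(KHA)$. The mixing weights are uniform. In stage $l<M$:

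- contexts $l+1,\dots,M-1$ always pass;
- context $l$ passes if and only if the key differs from $b^x_l$;
- contexts $1,\dots,l-1$ and $M$ pass if and only if the key equals $b^x_l$.

In stage $M$, the reward has mean $1/2+\Delta$ if the context is $M$ and the key is $b^x_M$. Otherwise it has mean $1/2$.

By induction on $l$, for any keys, the contexts that pass stages $1,\dots,l$ are $l+1,\dots,M-1$ and exactly one other. That other context is $M$ precisely when all $l$ keys were right. Consequently, the secrets affect the law of the observations only through the final reward. Given the history, this reward has mean $1/2+\Delta$ if all $M$ keys were right, and $1/2$ otherwise.

**Coverability.** Starting from $s_0$, each state $(x,\ell)$ has probability at most $q/n$ in every context. So the coverability is at most $1+q(k+1)\le C$, and the same bound holds for each $C_m(0,s_0;j)$. From any other start, at most $k+2\le\bar C$ states are reachable. The restart coverability is therefore at most $\bar C$.

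**Values.** For a policy $\pi$, let $\pi_x(b)$ be the probability that it submits the sequence $b\in[D]^M$ when it is given index $x$ and every submission passes. Then $\sum_b\pi_x(b)\le1$. In every model, the probability of seeing $x$ and submitting $b$ is $q\pi_x(b)/(nM)$.

The optimal value is $\frac qM(\frac12+\Delta)$, so the suboptimality of $\pi$ is at least

$$4\epsilon\Big(1-\frac1n\sum_x\pi_x(b^x)\Big).$$

Stop the algorithm after $N$ episodes, and let $\hat\pi$ be its output, chosen arbitrarily if it has not finished. The success guarantee implies that, in every model,

$$\frac1n\sum_x\mathbb E\,\hat\pi_x(b^x)\ge\frac34\cdot\frac34=\frac9{16}.\tag{9}$$

**Information.** Fix $x$ and the secrets of the other indices. Let $\mathbb P_b$ be the law of the interaction when $b^x=b$. Let $\mathbb P_0$ be its law when every final reward at index $x$ has mean $1/2$. Let $N_b$ count the episodes with index $x$ in which $b$ is submitted. Then $\sum_b\mathbb E_0N_b\le Nq/(nM)$. The chain rule gives

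$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_b)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_b\le4\Delta^2\,\mathbb E_0N_b.$$

By Pinsker's and Jensen's inequalities,

$$\frac1{D^M}\sum_b\mathbb E_b\,\hat\pi_x(b)\le\frac1{D^M}+\sqrt{\frac{2\Delta^2Nq}{nMD^M}}.$$

Average over $x$ and the other secrets, and compare with (9). Since $D\ge24$, the square root is at least $1/2$. Therefore

$$N\ge\frac{nMD^M}{8q\Delta^2}=\frac{nqD^M}{128M\epsilon^2}\ge\frac1{128M}\Big(\frac{HA}{512M^2}\Big)^M\frac{CK^{M-1}n}{\epsilon^2}.\qquad∎$$
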